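# Exact Simulation of Worst-Case Transitions in Distributionally Robust Markov Decision Processes under Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradients of Wasserstein robust Markov decision processes are expectations under a worst-case transition law, whereas a simulator produces only nominal transitions. We ask whether the worst-case law can be simulated exactly from finitely many nominal draws. This is impossible at a fixed radius, but becomes possible when the radius is randomized. With $N$ draws, exact simulation is possible in every model if and only if the law of the normalized transport budget is a mixture of the laws $\mathrm{Beta}(k,N-k)$, $0\le k\le N$. The sampler takes as its multiplier an order statistic of one-point dual solutions, and needs no convexity, density or uniqueness assumption. A Ramsey argument shows that, in the worst case, no sequential procedure improves on mixtures of these samplers by more than one draw in expectation. We obtain bounded, unbiased policy gradients at a fixed batch size. We also characterize the budget laws that admit unbiased Bellman targets. At a fixed radius, this identifies the smallest possible relative bias of an $N$-sample target. It has order $1/N$, against $1/\sqrt N$ for the empirical dual.

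## 1. Introduction

A robust learning algorithm samples from one model and has to reason about another. Its simulator follows a nominal kernel, while the quantities it must learn are expectations under the least favourable kernel of an ambiguity set.

Hafsi, Mekkaoui, Pham and Yan (2026) make this explicit for finite-horizon Markov decision processes (MDPs) with Wasserstein balls. Under uniqueness and stability conditions, they write the robust policy gradient as a likelihood-ratio expectation under the worst-case path measure. Their actor–critic algorithm draws $N$ nominal next states, maximizes an empirical dual over the multiplier $\lambda$, and moves each draw by the resulting transport selector. Because the multiplier is estimated, the targets are in general biased for every $N$.

We ask whether this error is necessary. *Can finitely many draws from an unknown nominal law be turned into one exact draw from the worst-case law?* At a fixed radius they cannot. However, every multiplier is exactly optimal for some radius, so a random multiplier is exactly optimal for a random radius. The difficulty is that the law of this radius depends on the unknown nominal law and on the value function. We remove that dependence, and then determine which laws of the radius can be obtained and at what cost.

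**Related work.** For contamination sets the robust Bellman operator is affine in the nominal law, so one draw gives an unbiased target (Wang and Zou, 2022). For nonlinear operators there are three main approaches.

The first accepts an error. Levy et al. (2020) bound the mini-batch bias for CVaR and $\chi^2$ sets. Huang et al. (2026) analyse empirical duals in robust actor–critic methods, and Le (2025) studies smoothed, sampled Wasserstein gradients. Gadot et al. (2024) approximately resample the worst Kullback–Leibler kernel, which is the closest work in aim. The second approach defines the ambiguity set through the batch itself (Zhou et al., 2023). The third uses multilevel randomization (Blanchet and Glynn, 2015; Liu et al., 2022; Wang, Velasquez et al., 2023). It covers Wasserstein balls on finite spaces, but it needs batches of unbounded size and does not produce transitions. We know of no earlier exact sampler for Wasserstein worst-case laws, or characterization of when one exists.

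Several of our tools come from elsewhere. The description of worst-case laws by nearest and farthest minimizers is due to Gao and Kleywegt (2023). Order statistics have a distribution-free Beta coverage (Wilks, 1941), and Robbins (1944) proved a converse for tolerance limits. Conformal risk control (Angelopoulos et al., 2024) bounds the mean of a monotone risk, whereas we need its whole law. Cherny and Madan (2006) express Beta mixtures of CVaR through order statistics. Our question is a measure-valued Bernoulli factory problem (Keane and O'Brien, 1994; Goyal and Sigman, 2012). The use of Ramsey's theorem to reduce to rank-based procedures follows Moran, Snir and Manber (1985) and Correa et al. (2019). The link between bias and polynomial approximation is classical; see Paninski (2003).

*Table 1: Sample-based treatments of the robust Bellman step.*

| Work | Ambiguity set | Draws | Output |
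|---|---|---|---|
| Wang and Zou (2022) | contamination | $1$ | unbiased target |
| Wang, Velasquez et al. (2023) | Wasserstein and others, finite spaces | unbounded | unbiased target |
| Zhou et al. (2023) | defined by the batch | $N$ | unbiased target |
| Gadot et al. (2024) | Kullback–Leibler | $N$ | approximate transition |
| Hafsi et al. (2026) | Wasserstein | $N$ | biased target and selector |
| **This paper** | Wasserstein, random radius | $N$ | exact transition, unbiased target |

**Our main contributions.**

1. **Exact simulation.** We give a sampler that uses $N$ nominal draws and is exact for a Beta-distributed budget (Theorem 3.2). It yields exact worst-case trajectories and bounded, unbiased policy gradients (Theorem 3.7).
2. **Characterization.** Mixtures of these Beta laws are the only budget laws attainable with $N$ draws (Theorem 3.4). For every budget law, we determine the minimax expected number of draws to within one (Theorem 3.5).
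3. **Optimal bias.** Unbiased $N$-sample targets exist exactly for polynomial budget densities of degree at most $N-2$ (Theorem 4.1). At a fixed radius, the optimal relative bias equals a scalar approximation error of order $1/N$ (Theorem 4.2).
4. **Sample size at a fixed radius.** Our sampler has the optimal order of complexity among approximate samplers whose output law stays in the ball (Theorem 4.4). A Poisson variant is exact to first order in the radius, with an expected number of draws that stays bounded as the radius shrinks (Proposition 4.5).

We count calls to the nominal simulator. The pointwise minimizations over the next state, which involve no unknown quantity, are assumed to be solved exactly.

**Outline of the paper.** Section 2 defines samplers and the robust MDP with a random radius. Section 3 constructs the sampler, proves the two converses and derives the policy gradient. Section 4 treats Bellman targets and returns to a fixed radius. The appendices contain the cited results and the remaining proofs.

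## 2. Problem formulation

### 2.1. Notations

- The order $q\in[1,\infty)$ is fixed. For a compact set $\mathcal X\subset\mathbb R^d$ of diameter $D>0$, put $c(x,y)=\|x-y\|^q/D^q\in[0,1]$.
- We write $Pu=\int u\,dP$ and $\operatorname{osc}u=\max u-\min u$.
- The Wasserstein ball with *budget* $s\in[0,1]$ is $\mathbb B^s(P)=\{Q\in\mathcal P(\mathcal X):W_q(P,Q)^q\le D^qs\}$. A radius $\varepsilon\in(0,D)$ corresponds to the budget $\rho=(\varepsilon/D)^q\in(0,1)$.
- For $1\le k\le n$, $\beta_{n,k}=\mathrm{Beta}(k,n+1-k)$ is the law of the $k$-th smallest of $n$ independent uniform variables. For $n\ge0$ we set $\beta_{n,0}=\delta_0$ and $\beta_{n,n+1}=\delta_1$. In all cases the mean is $\mu=k/(n+1)$, the variance is $\mu(1-\mu)/(n+2)$, and for $0<p<1$,
$$\beta_{n,k}([0,p])=\sum_{j=k}^n b_{n,j}(p),\qquad b_{n,j}(p):=\binom njp^j(1-p)^{n-j}.\tag{2.1}$$

### 2.2. Preliminaries

A *model* is a pair $(\mathcal X,u)$, with $\mathcal X$ as above, in any dimension, and $u\in C(\mathcal X)$. For a nominal law $P\in\mathcal P(\mathcal X)$, define
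$$G_s(u,P)=\min_{Q\in\mathbb B^s(P)}Qu,\qquad \Delta(s)=Pu-G_s(u,P).$$
The minimizers are the *worst-case laws at budget $s$*. We call $\Delta(s)$ the *robustness premium*.

A *budget law* is a probability measure $\kappa$ on $[0,1]$. Let $\mathbb B^\kappa(P)$ be the set of mixtures $\int Q_s\,\kappa(ds)$, where $(Q_s)$ is a Borel kernel with $Q_s\in\mathbb B^s(P)$ for $\kappa$-a.e. $s$. Every such mixture $Q$ satisfies
$$Qu\ge G_\kappa(u,P):=\int G_s(u,P)\,\kappa(ds).$$
Equality holds exactly when $\kappa$-a.e. $Q_s$ is a worst-case law at budget $s$. We then call $Q$ a *worst-case law for $\kappa$*. By convexity of $W_q^q(P,\cdot)$, we have $\mathbb B^\kappa(P)\subset\mathbb B^\rho(P)$ whenever $\kappa$ has mean at most $\rho$.

**Definition 2.1.** A *sampler* observes a random seed and, independently, i.i.d. draws $\xi_1,\xi_2,\ldots$ from $P$. At an almost surely finite stopping time $\tau\ge0$, it returns a state $Y$ that is a measurable function of the seed and of $\xi_1,\ldots,\xi_\tau$. The sampler may depend on the model, but not on $P$. It is *exact for $\kappa$* if, for every $P$, the law of $Y$ is a worst-case law for $\kappa$.

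The *two-point model* is $\mathcal X=\{0,1\}$ with $u(0)=1$ and $u(1)=0$. If $P(\{0\})=p$, the unique worst-case law at budget $s$ gives mass $(p-s)_+$ to $0$, and $\Delta(s)=\min(p,s)$.

**Proposition 2.2.** *For $0<\rho<1$, no sampler is exact for $\delta_\rho$ in the two-point model.*

*Proof.* We use the argument of Keane and O'Brien (1994). Summing over the finite sequences of draws gives $\mathbb P(Y=0)=\sum_{i,j}a_{ij}p^i(1-p)^j$, with $a_{ij}\ge0$ independent of $p$. On $(0,1)$ this function is either identically zero or everywhere positive. It therefore differs from $(p-\rho)_+$. ∎

**Remark 2.3.** In this model the empirical dual is $\hat p\min(1,\lambda)-\lambda\rho$. For $\hat p>\rho$ its maximizer is $\lambda=1$, at which staying and moving are tied. A deterministic selector moves either all or none of the mass at $0$, while the worst case moves mass $\rho$. Ties therefore occur on an open set of nominal laws, and they must be handled even as $N\to\infty$.

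### 2.3. Robust MDP setting

Consider a horizon $T$, compact state and action spaces $\mathcal X$ and $A$, an initial law $\mu_0$, nominal kernels $P_t^0$, and the total reward
$$\mathsf R=\sum_{t=0}^{T-1}f(t,X_t,a_t,X_{t+1})+g(X_T).$$

**Assumption 2.4.**

(i) The rewards $f,g$ are continuous. The kernels $P_t^0(x,a)$ and the policies $\pi_t^\theta(x,\cdot)$ are weakly continuous in $(x,a)$ and in $x$, respectively.

(ii) The parameter set $\Theta$ is open and convex. The policies have positive Borel densities with respect to a fixed measure. These are $C^2$ in $\theta$, with $\|\nabla_\theta\log\pi_t^\theta\|\le C_1$ and $\|\nabla^2_\theta\log\pi_t^\theta\|\le C_2$.

For a budget law $\kappa$, set $V_T^{\kappa,\theta}=g$ and
$$V_t^{\kappa,\theta}(x)=\int_A G_\kappa\big(f(t,x,a,\cdot)+V_{t+1}^{\kappa,\theta},\,P_t^0(x,a)\big)\,\pi_t^\theta(x,da),\qquad J^\kappa(\theta)=\mu_0V_0^{\kappa,\theta}.\tag{2.2}$$
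For $\kappa=\delta_\rho$, this is the objective of Hafsi et al. (2026).

For $s>0$, the supremum in Theorem A.1 can be restricted to $\lambda\le\operatorname{osc}(u)/s$. Hence $G_s$ is jointly continuous in $(u,P)$. The same holds for $G_0$, and for $G_\kappa$ by dominated convergence. All the functions $V_t^{\kappa,\theta}$ are therefore continuous.

Let $J_{\mathbf Q}(\theta)$ be the expected reward under Borel kernels $\mathbf Q=(Q_t)$. Backward induction gives
$$J^\kappa\le J_{\mathbf Q}\ \text{ on }\Theta\qquad\text{if } Q_t(x,a)\in\mathbb B^\kappa(P_t^0(x,a))\text{ for all }t,x,a.\tag{2.3}$$
Equality holds at $\theta$ if each $Q_t(x,a)$ is a worst-case law in (2.2).

## 3. Exact simulation of worst-case laws

### 3.1. Duality results

Fix a model and a nominal law $P$. For $\lambda\ge0$ put
$$u^\lambda(x)=\min_{y\in\mathcal X}\{u(y)+\lambda c(x,y)\}.$$
Among the minimizers, let $y^-_\lambda(x)$ be one nearest to $x$ and $y^+_\lambda(x)$ one farthest from $x$. Two applications of Theorem A.2 make these choices jointly Borel in $(\lambda,x)$, and also in the state–action pair when $u$ is as in (2.2). Set
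$$c_\lambda^\pm(x)=c(x,y_\lambda^\pm(x)),\qquad R(\lambda)=Pc^-_\lambda,\qquad R^+(\lambda)=Pc_\lambda^+.$$

The map $\lambda\mapsto u^\lambda(x)$ is a minimum of a compact family of affine functions. It is concave, with right derivative $c^-_\lambda(x)$ and left derivative $c^+_\lambda(x)$. Thus $c_\lambda^-(x)$ is nonincreasing and right-continuous in $\lambda$, with left limits $c^+_\lambda(x)$. Moreover, $c_\lambda^\pm\le\operatorname{osc}(u)/\lambda$, and $u^\lambda\uparrow u$ as $\lambda\to\infty$.

**Lemma 3.1.**

*(i) For $z\in[0,1]$, put*
$$Q_{\lambda,z}=(1-z)\,(y^-_\lambda)_\#P+z\,(y^+_\lambda)_\#P,\qquad r=(1-z)R(\lambda)+zR^+(\lambda).$$
*Then $Q_{\lambda,z}$ is a worst-case law at budget $r$. If $\lambda=0$, it is a worst-case law at every budget $s\ge r$.*

*(ii) For every $s\in[0,1]$,*
$$\Delta(s)=\int_0^\infty\min\{R(\lambda),s\}\,d\lambda.\tag{3.1}$$
*In particular, for $\rho\in(0,1)$,*
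$$\min\{1,s/\rho\}\,\Delta(\rho)\le\Delta(s)\le\max\{1,s/\rho\}\,\Delta(\rho).\tag{3.2}$$

*Proof.* (i) The coupling that defines $Q_{\lambda,z}$ has cost $r$, and $Q_{\lambda,z}u=Pu^\lambda-\lambda r$. Every $Q\in\mathbb B^s(P)$ satisfies $Qu\ge Pu^\lambda-\lambda s$. Both claims follow.

(ii) The case $s=0$ is trivial. We have $Pu-Pu^\lambda=\int_\lambda^\infty R$, so for $s>0$ Theorem A.1 gives
$$\Delta(s)=\inf_{\lambda\ge0}\Big\{\lambda s+\int_\lambda^\infty R\Big\}.$$
The expression in braces is at least the right-hand side of (3.1). Since $R$ is nonincreasing, equality holds at $\lambda=\inf\{\lambda':R(\lambda')\le s\}$. The inequalities (3.2) hold for the integrand at each $\lambda$. ∎

### 3.2. An order-statistic sampler

Rather than solve one dual problem for the whole batch, we solve one for each draw, with a uniformly random budget. We call the resulting multipliers *bids*.

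> **Algorithm 1.** Worst-case sampler with parameters $(n,k)$.
>
> If $k=0$, return one nominal draw. If $k=n+1$, return a minimizer of $u$. Otherwise:
>
> 1. For $i=1,\ldots,n$, draw $\xi_i\sim P$ and independent uniform variables $B_i,Z_i$ on $(0,1)$.
> 2. Compute the bid $\Lambda_i=\min\{\lambda\ge0:c^-_\lambda(\xi_i)\le B_i\}$. This is the smallest maximizer of $\lambda\mapsto u^\lambda(\xi_i)-\lambda B_i$.
> 3. Sort the pairs $(\Lambda_i,Z_i)$ by decreasing bid, breaking ties by increasing $Z_i$. Let $(\Lambda,Z)$ be the $k$-th pair.
> 4. Draw $\xi_{n+1}\sim P$. Return $y^+_\Lambda(\xi_{n+1})$ with probability $Z$, and $y^-_\Lambda(\xi_{n+1})$ otherwise.

**Theorem 3.2.** *For every model and every $P$, there is a Borel kernel $(Q_s)_{s\in[0,1]}$, independent of $(n,k)$, such that:*

*(i) $Q_s$ is a worst-case law at budget $s$ for $s\in\{0,1\}$ and for Lebesgue-a.e. $s$;*

*(ii) the output of Algorithm 1 has law $\int Q_s\,\beta_{n,k}(ds)$.*

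*In particular, Algorithm 1 is exact for $\beta_{n,k}$ and uses at most $n+1$ draws.*

*Proof.* By monotonicity and right-continuity, $\Lambda_1>\lambda$ if and only if $B_1<c^-_\lambda(\xi_1)$. Since $c\in[0,1]$,
$$\mathbb P(\Lambda_1>\lambda)=R(\lambda)\quad(\lambda\ge0),\qquad \mathbb P(\Lambda_1\ge\lambda)=R^+(\lambda)\quad(\lambda>0).\tag{3.3}$$
Thus the unknown transport cost is the survival function of the bids. Define
$$s(\lambda,z)=(1-z)\,\mathbb P(\Lambda_1>\lambda)+z\,\mathbb P(\Lambda_1\ge\lambda).$$
For $\lambda>0$ this is the number $r$ of Lemma 3.1(i). For $\lambda=0$ it is at least $r$. In both cases $Q_{\lambda,z}$ is a worst-case law at budget $s(\lambda,z)$.

By Theorem A.3, applied to $-\Lambda_i$, the variables $S_i=s(\Lambda_i,Z_i)$ are i.i.d. uniform. The function $s$ is nondecreasing in $z$, and for $\lambda>\lambda'$,
$$s(\lambda,z)\le\mathbb P(\Lambda_1\ge\lambda)\le\mathbb P(\Lambda_1>\lambda')\le s(\lambda',z').$$
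Step 3 therefore selects, almost surely, the pair with the $k$-th smallest $S_i$, although the $S_i$ are not observed. With respect to the law of $(\Lambda_1,Z_1)$, the selected pair has density $n\,b_{n-1,k-1}(s(\lambda,z))$.

Given the selected pair, the output has law $Q_{\Lambda,Z}$. For $0<s<1$, define $Q_s=\mathbb E[Q_{\Lambda_1,Z_1}\mid S_1=s]$ through a regular conditional law. For a.e. $s$ this is a mixture of worst-case laws at budget $s$, so it is itself one. The output has law
$$\int_0^1Q_s\,n\,b_{n-1,k-1}(s)\,ds=\int Q_s\,\beta_{n,k}(ds).$$
Finally, take $Q_0=P$, and let $Q_1$ be the Dirac mass at the chosen minimizer of $u$. ∎

**Remark 3.3.** Take $n=k=1$ in the two-point model. The output is $0$ exactly when both draws are $0$ and the tie is resolved by staying. This has probability $p^2/2=\int_0^1(p-s)_+\,ds$, as the theorem asserts.

### 3.3. Samplers with a fixed number of draws

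**Theorem 3.4.** *Let $N\ge1$ and let $\kappa$ be a budget law. The following are equivalent.*

*(i) Every model has an exact sampler for $\kappa$ with $\tau\le N$.*

*(ii) The model $\mathcal X=[0,1]$, $u(y)=(1-y^q)^2$ has such a sampler.*

*(iii) $\kappa$ is a convex combination of $\beta_{N-1,0},\ldots,\beta_{N-1,N}$.*

*Proof.* Running Algorithm 1 with a random $k$ shows that (iii) implies (i). Clearly (i) implies (ii).

Assume (ii), and take $P=p\delta_0+(1-p)\delta_1$ with $0<p<1$. Consider a coupling of cost at most $s$ with second marginal $Q$, and let $Y_0$ be the destination of the mass at $0$. Then $p\,\mathbb EY_0^q\le s$, and by Jensen's inequality
$$Qu\ge p\,\mathbb E(1-Y_0^q)^2\ge p\big(1-\min\{1,s/p\}\big)^2.$$
Equality holds exactly when the mass at $1$ stays and $Y_0^q=\min\{1,s/p\}$ almost surely. This identifies the unique worst-case law at budget $s$. Exactness therefore gives
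$$\mathbb P(a<Y^q<1)=p\,\kappa\big((pa,p)\big),\qquad 0\le a<1.\tag{3.4}$$

Since $\tau\le N$, the left-hand side, as a function of $p$, belongs to the closed cone
$$\mathcal C_N=\Big\{\sum_{i=0}^Na_ip^i(1-p)^{N-i}:a_i\ge0\Big\}.$$
Put $H(p)=\kappa((0,p))$. Taking $a=0$ shows that $pH(p)$ is a polynomial vanishing at $0$. Hence $H$ is a polynomial, and $\kappa$ has density $H'$ on $(0,1)$.

Now divide (3.4) by $1-a$ and let $a\uparrow1$. We obtain $p^2H'(p)\in\mathcal C_N$. Divisibility by $p^2$ forces $a_0=a_1=0$, so
$$H'(p)=\sum_{i=2}^Na_i\,p^{i-2}(1-p)^{N-i},\qquad a_i\ge0.$$
The $i$-th term is a multiple of the density of $\beta_{N-1,i-1}$. The rest of $\kappa$ is carried by $\{0,1\}$, which proves (iii). ∎

### 3.4. Sequential samplers

A sequential sampler can stop early or exploit the numerical values of its observations. We show that this gains almost nothing in the worst case.

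Let $\mathsf N(\kappa)$ be the infimum of the real numbers $N$ such that every model has an exact sampler for $\kappa$ with $\sup_P\mathbb E_P\tau\le N$. Define also
$$\mathsf n(\kappa)=\inf\Big\{\sum_{n,k}n\,w_{n,k}\ :\ w_{n,k}\ge0,\quad \kappa=\sum_{n\ge0}\sum_{k=0}^{n+1}w_{n,k}\,\beta_{n,k}\Big\},$$
with $\inf\emptyset=\infty$.

**Theorem 3.5.** *For every budget law,*
$$\mathsf n(\kappa)\le\mathsf N(\kappa)\le\mathsf n(\kappa)+1.$$
*The lower bound holds even if only finite models are considered.*

*Proof.* For the upper bound, run Algorithm 1 with $(n,k)$ drawn from the weights $w$. For the lower bound, suppose that every finite model has an exact sampler with $\sup_P\mathbb E_P\tau\le N<\infty$. We show that $\mathsf n(\kappa)\le N$.

*Step 1: a model whose output reveals the budget.* Fix an integer $m$. An integer $M\ge m$, depending only on $m$, will be chosen in Step 2. Let $v_0,\ldots,v_M$ be the vertices of a regular simplex of side $1$, and let $e$ be a unit vector orthogonal to it. For $\vartheta>0$ and $0\le j\le M$, define the states
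$$x_{i,j}=v_i+(\vartheta j)^{1/q}e\quad(1\le i\le M),\qquad x_{0,j}=v_0+\big((1+\vartheta j)^{2/q}-1\big)^{1/2}e.$$
Put $\lambda_0=0$ and $\lambda_l=2-l/M$ for $1\le l\le M$, and let
$$u(x_{i,j})=\lambda_i-\vartheta\sum_{l=1}^j\lambda_l.$$
The diameter $D\ge1$ tends to $1$ as $\vartheta\to0$. Choose $\vartheta$ so that $2M\vartheta<1$ and $M\vartheta+D^q-1\le1/m$.

For $i\ge1$, call $x_{i,0}$ *source $i$*. Write $\mathsf j(x_{i,j})=j$. Let $P$ be uniform on $m$ of the sources, and let $F$ be the distribution function of the source index. We claim that every worst-case law at budget $s$ satisfies
$$|F(\mathsf j(Y))-s|\le2/m\quad\text{almost surely}.\tag{3.5}$$

Such a law comes from an optimal solution of a finite linear program. By complementary slackness, there is $\lambda\ge0$ such that each source $x$ is sent only to minimizers of $u(y)+\lambda\|x-y\|^q$. Moreover, the expectation of $\|x-y\|^q$ equals $D^qs$ if $\lambda>0$.

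Consider source $i$. A state $x_{i',j}$ with $i'\notin\{0,i\}$ is at distance at least $1$ and has $u>0$, so it is strictly worse than $x_{0,0}$. At $x_{i,j}$ and at $x_{0,j}$, the objective equals, respectively,
$$\lambda_i+\vartheta\sum_{l=1}^j(\lambda-\lambda_l)\qquad\text{and}\qquad\lambda+\vartheta\sum_{l=1}^j(\lambda-\lambda_l).$$
Let $j_*=\#\{l\ge1:\lambda_l>\lambda\}$. It follows that $\mathsf j(Y)\in\{j_*,j_*+1\}$. It also follows that the sources $i\le j_*$ are sent to the states $x_{0,\cdot}$, and that the sources $i>j_*+1$ are not.

Hence the mass $\mu$ sent to the states $x_{0,\cdot}$ and the number $F(\mathsf j(Y))$ both lie in $[F(j_*),F(j_*+1)]$. This interval has length at most $1/m$. The expectation of $\|x-y\|^q$ lies in $[\mu,\mu+M\vartheta]$. If $\lambda>0$, this gives $|\mu-s|\le1/m$. If $\lambda=0$, then $\mu=1\le D^qs$, and the same bound holds. This proves (3.5).

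*Step 2: reduction to ranks.* Take the given sampler for this model. Let $I\subset\{1,\ldots,M\}$ have $n$ elements, and feed the sampler the sources in $I$ in a uniformly random order. Set
$$t(I)=\mathbb P(\tau=n),\qquad a(I,z)=\mathbb P(\tau=n,\ \mathsf j(Y)\le z).$$
Colour each set $I=\{z_0<\dots<z_n\}$ of size at most $m$ by the vector
$$\big(\lfloor m\,t(I)\rfloor,\ \lfloor m\,a(I\setminus\{z_0\},z_0)\rfloor,\ \ldots,\ \lfloor m\,a(I\setminus\{z_n\},z_n)\rfloor\big).$$
The number of colours is bounded in terms of $m$ alone. By Theorem A.4, if $M$ is large enough, there is a set $H$ of $m$ indices on which the colour depends only on the size.

Thus, for $n<m$, there are numbers $\pi^m_n,\alpha^m_{n,j}\in[0,1]$ such that
$$|t(I)-\pi_n^m|\le1/m,\qquad|a(I,z)-\alpha^m_{n,j}|\le1/m\tag{3.6}$$
whenever $I\subset H$, $|I|=n$, $z\in H\setminus I$, and exactly $j$ elements of $I$ lie below $z$.

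*Step 3: passage to the limit.* Along a subsequence $m\to\infty$, all these numbers converge to limits $\pi_n$ and $\alpha_{n,j}$. When $m\ge2n+1$, one can choose $I$ so that every $j\in\{0,\ldots,n\}$ is realized by some $z\in H\setminus I$. Since $a(I,z)$ is nondecreasing in $z$ and at most $t(I)$,
$$0\le\alpha_{n,0}\le\dots\le\alpha_{n,n}\le\pi_n.$$

Now let $P$ be uniform on the sources in $H$. Fix $p\in(0,1)$, and let $z$ be the $\lceil pm\rceil$-th smallest element of $H$. For fixed $n$, the first $n$ draws are distinct and different from $z$ with probability tending to one. By (3.6),
$$\mathbb P(\tau=n)\to\pi_n,\qquad\mathbb P(\tau=n,\ \mathsf j(Y)\le z)\to\sum_{j=0}^n\alpha_{n,j}b_{n,j}(p).$$
The uniform bound $\mathbb P(\tau>n)\le N/n$ allows us to sum these limits over $n$. In particular $\sum_n\pi_n=1$, and $\sum_nn\pi_n\le N$ by Fatou's lemma.

By exactness and (3.5), the law of $F(\mathsf j(Y))$ converges weakly to $\kappa$. Also,
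$$\{F(\mathsf j(Y))<p\}\subset\{\mathsf j(Y)\le z\}\subset\{F(\mathsf j(Y))\le p+1/m\}.$$
Hence, whenever $p$ is not an atom of $\kappa$,
$$\kappa([0,p])=\sum_{n\ge0}\sum_{j=0}^n\alpha_{n,j}b_{n,j}(p).$$
Put $\alpha_{n,-1}=0$, $\alpha_{n,n+1}=\pi_n$ and $w_{n,k}=\alpha_{n,k}-\alpha_{n,k-1}\ge0$. By (2.1), the probability measures $\kappa$ and $\sum w_{n,k}\beta_{n,k}$ have the same distribution function. Finally, $\sum_{n,k}n\,w_{n,k}=\sum_nn\pi_n\le N$. ∎

The Beta laws are also the most concentrated laws available for their cost.

**Corollary 3.6.** *Let $1\le k\le n$. Every budget law $\kappa$ with mean $k/(n+1)$ and $\mathsf n(\kappa)\le n$ has variance at least that of $\beta_{n,k}$. This applies in particular when $\mathsf N(\kappa)\le n$. Moreover, $\mathsf n(\beta_{n,k})=n$.*

*Proof.* See Appendix B.1. ∎

### 3.5. Policy-gradient representation

Let $\kappa$ be a mixture of the laws $\beta_{n,k}$, and let $\widehat V_1,\ldots,\widehat V_T$ be continuous critics. Generate a trajectory with $X_0\sim\mu_0$ and $a_t\sim\pi^\theta_t(X_t,\cdot)$. Produce $X_{t+1}$ by Algorithm 1, with $(n,k)$ drawn from the mixture and
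$$P=P_t^0(X_t,a_t),\qquad u=f(t,X_t,a_t,\cdot)+\widehat V_{t+1}.$$
Define
$$\widehat g=\mathsf R\sum_{t=0}^{T-1}\nabla_\theta\log\pi_t^\theta(X_t,a_t),\qquad \mathcal E=\sum_{t=1}^T\operatorname{osc}\big(\widehat V_t-V_t^{\kappa,\theta}\big).$$

**Theorem 3.7.** *Suppose Assumption 2.4 holds, and put $C_J=\|\mathsf R\|_\infty(T^2C_1^2+TC_2)$.*

*(i) We have $\|\widehat g\|\le TC_1\|\mathsf R\|_\infty$, and for all $\theta'\in\Theta$,*
$$J^\kappa(\theta')\le J^\kappa(\theta)+\mathcal E+\langle\mathbb E\widehat g,\theta'-\theta\rangle+\tfrac12C_J\|\theta'-\theta\|^2.\tag{3.7}$$

*(ii) With exact critics, the trajectory follows a worst-case path measure and $\mathbb E\mathsf R=J^\kappa(\theta)$. Moreover, $\mathbb E\widehat g=\nabla J^\kappa(\theta)$ wherever $J^\kappa$ is differentiable, hence almost everywhere.*

*(iii) Let $\Delta_t^\theta(x,a)$ be the one-step premium at budget $\rho$ in the recursion (2.2) for $\delta_\rho$. For every budget law $\kappa$,*
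$$|J^\kappa(\theta)-J^{\delta_\rho}(\theta)|\le\frac1\rho\int|s-\rho|\,\kappa(ds)\ \sum_{t=0}^{T-1}\sup_{x,a}\Delta_t^\theta(x,a).$$

*Proof.* By Theorem 3.2, the trajectory has Borel transition kernels $Q_t(x,a)$ that minimize $Q(f+\widehat V_{t+1})$ over $\mathbb B^\kappa(P_t^0(x,a))$. They therefore minimize $Q(f+V_{t+1}^{\kappa,\theta})$ up to $\operatorname{osc}(\widehat V_{t+1}-V_{t+1}^{\kappa,\theta})$. Backward induction gives $J_{\mathbf Q}(\theta)\le J^\kappa(\theta)+\mathcal E$.

We conclude by the usual envelope argument, as in Wang, Ho and Petrik (2023). Hold $\mathbf Q$ fixed and differentiate the trajectory density twice. This gives $\nabla J_{\mathbf Q}(\theta)=\mathbb E\widehat g$ and $\|\nabla^2J_{\mathbf Q}\|\le C_J$. Taylor's formula and (2.3) prove (3.7). The bound on $\widehat g$ is immediate.

If $\mathcal E=0$, then $J_{\mathbf Q}-J^\kappa$ is nonnegative and vanishes at $\theta$, which identifies the gradient. The function $J^\kappa$ is a minimum of uniformly Lipschitz functions, so it is differentiable almost everywhere. This proves (ii).

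For (iii), $G_\kappa$ is $1$-Lipschitz in $u$ for the supremum norm. By (3.2), $|G_\kappa-G_\rho|\le\Delta(\rho)\,\rho^{-1}\int|s-\rho|\,\kappa(ds)$. Backward induction adds these errors. ∎

With exact critics, $-\widehat g$ is thus a bounded, unbiased stochastic subgradient of the weakly convex function $-J^\kappa$. This is the oracle required by the convergence theory of Davis and Drusvyatskiy (2019).

## 4. Bellman targets and the fixed-radius problem

### 4.1. Unbiased targets and optimal bias

A critic needs only a number, so signed weights are allowed. An *$N$-sample estimator* is an integrable function of $N$ nominal draws and a seed. It may depend on the model, but not on $P$.

Run Algorithm 1 with $n=N-1$ on a single batch, and let $Y_k$ be its output for rank $k$. Let $\kappa=\sum_{k=0}^Nw_k\beta_{N-1,k}$ have real weights. The kernel in Theorem 3.2 does not depend on $k$, so
$$\mathbb E\sum_{k=0}^Nw_k\,h(Y_k)=\int Q_sh\ \kappa(ds)\qquad\text{for every bounded Borel }h.\tag{4.1}$$
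Taking $h=u$ gives a value target. Taking for $h$ the next-stage sensitivity critic gives the sensitivity target of an actor–critic scheme.

The densities of $\beta_{N-1,1},\ldots,\beta_{N-1,N-1}$ form a basis of the polynomials of degree at most $N-2$. Hence (4.1) covers every signed measure with such a density on $(0,1)$ and arbitrary atoms at $0$ and $1$.

**Theorem 4.1.** *Let $N\ge2$. The value $G_\kappa(u,P)$ has an unbiased $N$-sample estimator in every model if and only if the restriction of $\kappa$ to $(0,1)$ has a polynomial density of degree at most $N-2$.*

*Proof.* Sufficiency follows from (4.1). In the two-point model, the mean of any $N$-sample estimator is a polynomial in $p$ of degree at most $N$. Unbiasedness therefore makes $\psi(p)=\int\min(p,s)\,\kappa(ds)$ such a polynomial. On $(0,1)$ we have $\kappa=-\psi''$ in the sense of distributions. ∎

Now fix $\rho\in(0,1)$. The *relative bias* of an estimator $\widehat G$ is the least $\eta$ such that
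$$|\mathbb E\widehat G-G_\rho(u,P)|\le\eta\,\Delta(\rho)\qquad\text{for all models and all }P.$$

**Theorem 4.2.** *Let $N\ge2$.*

*(i) Let $\widehat P_N$ be the empirical law. The empirical dual $G_\rho(u,\widehat P_N)$ has relative bias exactly*
$$\frac1\rho\,\mathbb E\Big(\rho-\frac{\mathrm{Bin}(N,\rho)}N\Big)_+\ \sim\ \sqrt{\frac{1-\rho}{2\pi\rho N}}\qquad(N\to\infty).$$

*(ii) The infimum of the relative bias over all $N$-sample estimators is exactly*
$$e_N(\rho)=\inf_{\deg\psi\le N}\ \sup_{0<p\le1}\Big|\frac{\psi(p)}{\min(p,\rho)}-1\Big|.$$

*(iii) There is an absolute constant $C$ such that, whenever $N^2\rho(1-\rho)\ge C$,*
$$\frac1{CN}\sqrt{\frac{1-\rho}\rho}\le e_N(\rho)\le\frac CN\sqrt{\frac{1-\rho}\rho}.$$
*The upper bound is achieved by (4.1) for a probability measure $\kappa$ with $\int|s-\rho|\,\kappa(ds)\le C\sqrt{\rho(1-\rho)}/N$.*

*Proof.* (i) We use the binomial comparison familiar from correlation-gap bounds (Yan, 2011). Put
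$$\psi_N(p)=\mathbb E\min\{\mathrm{Bin}(N,p)/N,\rho\},\qquad \widehat R(\lambda)=\widehat P_Nc_\lambda^-.$$
Given $\xi_i$, the variable $\mathbf 1\{B_i<c^-_\lambda(\xi_i)\}$ has mean $c^-_\lambda(\xi_i)$. Unconditionally it is Bernoulli with parameter $R(\lambda)$. Two applications of Jensen's inequality give
$$\psi_N(R(\lambda))\le\mathbb E\min\{\widehat R(\lambda),\rho\}\le\min\{R(\lambda),\rho\}.$$
The Bernstein polynomial $\psi_N$ is concave, nondecreasing and zero at $0$. Hence $\psi_N(p)\ge\min(p,\rho)\,\psi_N(\rho)/\rho$. Integrating in $\lambda$ and using (3.1) bounds the relative bias by $1-\psi_N(\rho)/\rho$, which is the stated quantity. The two-point model with $p=\rho$ attains it. The asymptotics follow from the central limit theorem.

(ii) In the two-point model, $p-\mathbb E\widehat G$ is a polynomial of degree at most $N$. This gives the lower bound.

Conversely, let $\psi$ have finite error $\eta$, so that $\psi(0)=0$. The signed measure
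$$\kappa=(1-\psi'(0))\,\delta_0-\psi''(s)\,ds+\psi'(1)\,\delta_1$$
has total mass one. Integration by parts gives $\int\min(p,s)\,\kappa(ds)=\psi(p)$. By (4.1), (3.1) and Fubini's theorem, the corresponding estimator has mean
$$Pu-\int_0^\infty\psi(R(\lambda))\,d\lambda.$$
Its bias is therefore at most $\eta\int_0^\infty\min\{R(\lambda),\rho\}\,d\lambda=\eta\Delta(\rho)$.

(iii) See Appendix B.2. ∎

**Remark 4.3.** For small $\varepsilon/D$, the empirical dual needs $N\gg(D/\varepsilon)^q$ to have small relative bias. The estimator in (iii) needs only $N\gg(D/\varepsilon)^{q/2}$. Since its $\kappa$ is a probability measure, it is unbiased for the robust recursion (2.2), and Theorem 3.7(iii) applies. Its weights can be large, and we make no claim about its variance.

### 4.2. Sample size at a fixed radius

Call a sampler *$\eta$-accurate* if, for every $P$, its output law $Q$ lies in $\mathbb B^\rho(P)$ and satisfies $Pu-Qu\ge(1-\eta)\Delta(\rho)$. It need not be exact for any budget law.

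**Theorem 4.4.** *Let $0<\rho\le1/2$ and $0<\eta\le1/16$. For a suitable $k$, Algorithm 1 with $\lceil1/(\rho\eta^2)\rceil$ draws is $\eta$-accurate in every model. There is a three-state model in which every $\eta$-accurate sampler satisfies*
$$\sup_P\mathbb E_P\tau\ge\frac1{512\,\rho\eta^2}.$$

*Proof.* Take $n+1=\lceil1/(\rho\eta^2)\rceil$, $k=\lfloor\rho(n+1)\rfloor$ and $S\sim\beta_{n,k}$. Then $\mathbb ES\le\rho$, so the output law lies in the ball. Also,
$$\mathbb E(\rho-S)_+\le\frac1{n+1}+\frac12\sqrt{\operatorname{Var}S}\le\rho\Big(\eta^2+\frac\eta2\Big)\le\rho\eta.$$
Accuracy follows from (3.2).

For the lower bound, put $\vartheta=8\eta\rho\le\rho/2$. Choose three points in the plane with
$$c(x_0,x_1)=1-\vartheta,\qquad c(x_1,x_2)=\vartheta,\qquad c(x_0,x_2)=1.$$
This is possible because $(1-\vartheta)^{1/q}+\vartheta^{1/q}\ge1$. Let $u$ take the values $1-\vartheta$, $0$ and $-\vartheta/2$ at $x_0,x_1,x_2$, and let $P=p\delta_{x_0}+(1-p)\delta_{x_1}$.

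Each move from $x_0$ or $x_1$ lowers $u$ by at most its cost. A move to $x_2$ lowers $u$ by its cost minus $\vartheta/2$. Hence every $Q\in\mathbb B^\rho(P)$ satisfies
$$Pu-Qu\le\min\Big\{\rho-\tfrac\vartheta2Q(x_2),\ \ p(1-\vartheta)+\tfrac\vartheta2Q(x_2)\Big\}.$$

For $p=p_1:=\rho/(1-\vartheta)$, moving all mass to $x_1$ shows that $\Delta(\rho)\ge\rho$. Accuracy then forces $Q(x_2)\le1/4$. For $p=p_2:=(\rho-\vartheta)/(1-\vartheta)$, moving all mass to $x_2$ shows that $\Delta(\rho)\ge\rho-\vartheta/2$. Accuracy then forces $Q(x_2)\ge3/4$.

The output therefore distinguishes the two nominal laws. Their Kullback–Leibler divergence is at most
$$\frac{(p_1-p_2)^2}{p_1(1-p_1)}=\frac{\vartheta^2}{\rho(1-\vartheta-\rho)}\le256\,\rho\eta^2.$$
Theorem A.5 gives $256\,\rho\eta^2\,\mathbb E_{p_2}\tau\ge\frac12\log3>\frac12$. ∎

### 4.3. Small radii

The factor $1/\rho$ is a worst-case cost. It disappears for Lipschitz values whose premium is of first order in the radius.

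**Proposition 4.5.** *Let $q>1$ and $q'=q/(q-1)$, and let $u$ be $L$-Lipschitz. For $h>0$, let $\kappa_h$ be the law of $\min\{1,hE\}$, where $E$ is a standard exponential variable. There is an exact sampler for $\kappa_h$ with the following properties.*

*(i) If $\upsilon:=\inf_{0<s\le1}\Delta(s)/(Ds^{1/q})>0$, then $\mathbb E\tau\le1+(2L/\upsilon)^{q+q'}$ for every $h$.*

*(ii) Suppose that $\Delta(s)/s^{1/q}$ has a positive limit as $s\downarrow0$, and take $h=\rho/\Gamma(1+1/q)^q$. Then $\upsilon>0$, and $(Pu-\mathbb Eu(Y))/\Delta(\rho)\to1$ as $\rho\downarrow0$.*

*Proof.* See Appendix B.3. ∎

**Remark 4.6.** Suppose that $\mathcal X$ is convex, $u$ is $C^1$ and $P(\partial\mathcal X)=0$. Bartl et al. (2021) show that $\Delta(s)/(Ds^{1/q})\to\|\nabla u\|_{L^{q'}(P)}$, so the proposition applies whenever this norm is positive. In the same limit, the empirical dual with fixed $N$ recovers only the fraction
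$$\mathbb E\|\nabla u\|_{L^{q'}(\widehat P_N)}\big/\|\nabla u\|_{L^{q'}(P)}$$
of the premium. By Jensen's inequality, this is less than one unless $\|\nabla u\|$ is $P$-a.s. constant.

## A. Some useful results

**Theorem A.1** (Blanchet and Murthy, 2019, Theorem 1). *For every model, every $P$ and every $s>0$, $G_s(u,P)=\sup_{\lambda\ge0}\{Pu^\lambda-\lambda s\}$.*

**Theorem A.2** (Aliprantis and Border, 2006, Theorem 18.19). *Let a weakly measurable correspondence have nonempty compact values in a separable metric space. The minimizers of a Carathéodory function over it form a measurable correspondence with nonempty compact values, which has a measurable selector.*

**Theorem A.3** (see Rüschendorf, 2009). *Let $W$ be a real random variable with distribution function $F$, and let $Z$ be an independent uniform variable. Then $(1-Z)F(W-)+ZF(W)$ is uniform on $(0,1)$.*

**Theorem A.4** (Ramsey, 1930). *For all $m,r$ there is $M$ with the following property. For every $r$-colouring of the subsets of $\{1,\ldots,M\}$ of size at most $m$, there is a set of $m$ elements whose subsets of equal size have equal colour.*

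**Theorem A.5** (Wald, 1945). *Suppose that a sequential procedure stops almost surely under $P$ and under $P'$, and that an event determined at the stopping time has probabilities $a$ and $a'$, respectively. Then*
$$\mathbb E_P[\tau]\,\mathrm{KL}(P\|P')\ge a\log\frac a{a'}+(1-a)\log\frac{1-a}{1-a'}.$$

**Theorem A.6** (see DeVore and Lorentz, 1993, Chapters 4 and 7).

*(i) A trigonometric polynomial $K$ of degree at most $r$ satisfies $\|K'\|_{L^1}\le r\|K\|_{L^1}$.*

*(ii) The probability density $K_r$ on $[-\pi,\pi]$ proportional to $(\sin(rt/2)/\sin(t/2))^6$ is an even trigonometric polynomial of degree $3(r-1)$. It satisfies $\int|t|^jK_r(t)\,dt\le C_0r^{-j}$ for $j=1,2,3$, with an absolute constant $C_0$.*

## B. Proofs of additional results

### B.1. Proof of Corollary 3.6

Put $\mu=k/(n+1)$ and $v=\mu(1-\mu)$. Let $\beta_{n',k'}$ have mean $\mu'$, and put $v'=\mu'(1-\mu')$ and $\zeta=\mu'-\mu$. Since $1\le k\le n$,
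$$(\sqrt v-\sqrt{v'})^2\le\frac{(v-v')^2}v=\frac{\zeta^2(1-\mu-\mu')^2}{v}\le\zeta^2\,\frac{\max(\mu,1-\mu)}{\min(\mu,1-\mu)}\le n\zeta^2.$$
We have $\int(s-\mu)^2\,d\beta_{n',k'}=v'/(n'+2)+\zeta^2$. The arithmetic–geometric mean inequality then gives
$$\int(s-\mu)^2\,d\beta_{n',k'}+\frac{v(n'+2)}{(n+2)^2}\ge\frac{2\sqrt{vv'}}{n+2}+\zeta^2\ge\frac{v+v'+\zeta^2}{n+2}=\frac{2v+(1-2\mu)\zeta}{n+2}.$$
Average this over any representation of a law $\kappa$ with mean $\mu$. The term in $\zeta$ vanishes, and taking the infimum over representations yields
$$\operatorname{Var}\kappa\ge\frac v{n+2}+\frac{v\,(n-\mathsf n(\kappa))}{(n+2)^2}.$$
This proves the variance bound. Applied to $\kappa=\beta_{n,k}$, it gives $\mathsf n(\beta_{n,k})\ge n$. The reverse inequality is immediate. ∎

### B.2. Proof of Theorem 4.2(iii)

Write $p(t)=(1-\cos t)/2$. Let $t_0\in(0,\pi)$ satisfy $p(t_0)=\rho$, and put $\sigma=\sin t_0=2\sqrt{\rho(1-\rho)}$.

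*Upper bound.* Take $r=\lfloor(N+1)/3\rfloor$ in Theorem A.6(ii). Let $\kappa$ be the image under $p$ of the probability density proportional to $|\sin t|\,K_r(t-t_0)$ on one period. The density of $\kappa$ at $p(t)$ is proportional to $K_r(t-t_0)+K_r(t+t_0)$. This is an even trigonometric polynomial of degree at most $N-2$, hence a polynomial in $p$ of degree at most $N-2$.

We have
$$|p(t_0+t)-\rho|\le\frac\sigma2|t|+\frac{t^2}4,\qquad\sigma-|t|\le|\sin(t_0+t)|\le\sigma+|t|.$$
When $N\sigma$ exceeds an absolute constant, the moment bounds give
$$\int|s-\rho|\,\kappa(ds)\le\frac{\int\big(\frac\sigma2|t|+\frac14t^2\big)(\sigma+|t|)K_r(t)\,dt}{\sigma-\int|t|K_r(t)\,dt}\le\frac{C'\sigma}N,$$
with $C'$ absolute. By (3.2), the estimator (4.1) has relative bias at most $C'\sigma/(N\rho)$.

*Lower bound.* Let $\varphi(t)=\min\{p(t),\rho\}$. On the circle,
$$\varphi''=\tfrac12\cos t\ \mathbf 1_{\{|t|<t_0\}}\,dt-\tfrac\sigma2(\delta_{t_0}+\delta_{-t_0}).$$
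Consider the modulated Fejér kernel
$$K(t)=\frac{\cos(3Nt)}{2\pi N}\Big(\frac{\sin(Nt/2)}{\sin(t/2)}\Big)^2.$$
Its frequencies have modulus between $2N$ and $4N$, and
$$\|K\|_{L^1}\le1,\qquad K(0)=\frac N{2\pi},\qquad|K(2t_0)|\le\frac1{2\pi N\sigma^2}.$$
By Theorem A.6(i), $\|K''\|_{L^1}\le16N^2$.

If $\deg\psi\le N$, then $\psi\circ p$ is orthogonal to $K''(\cdot-t_0)$. Integrating by parts twice, we obtain for $N\sigma\ge14$
$$16N^2\|\varphi-\psi\circ p\|_\infty\ge\Big|\int K(t-t_0)\,\varphi''(dt)\Big|\ge\frac{N\sigma}{4\pi}-\frac1{4\pi N\sigma}-\frac12\ge\frac{N\sigma}{8\pi}.$$
Since $\min(p,\rho)\le\rho$, it follows that $e_N(\rho)\ge\sigma/(128\pi N\rho)$. ∎

### B.3. Proof of Proposition 4.5

Let $B_1<B_2<\cdots$ be the points of a Poisson process of rate $1/h$ on $(0,1)$. Use them as the budgets in Algorithm 1, with $k=1$. Given their number $n$, they are the ordered values of $n$ independent uniform variables. The resulting mixture of the laws $\beta_{n,1}$ is $\kappa_h$, so the sampler is exact.

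Every minimizer $y$ for $u^\lambda(x)$ satisfies $\lambda c(x,y)\le LD\,c(x,y)^{1/q}$. Hence
$$\Lambda_i\le\ell(B_i),\qquad\text{where }\ell(b):=LD\,b^{-1/q'}.$$
Process the points in increasing order, and stop before drawing $\xi_i$ if an earlier bid exceeds $\ell(B_i)$. Since $\ell$ is decreasing, this does not change the winning pair.

By (3.3), the number of bids exceeding $\ell(b)$ is Poisson with mean $R(\ell(b))/h$. All of them come from points to the left of $b$. Therefore
$$\mathbb E\tau\le1+\frac1h\int_0^1e^{-R(\ell(b))/h}\,db.\tag{B.1}$$

For all $\lambda$ and $s$, weak duality, the Lipschitz bound and Jensen's inequality give
$$\Delta(s)-\lambda s\le Pu-Pu^\lambda\le LD\,R(\lambda)^{1/q}.$$
Also $\Delta(s)\le LDs^{1/q}$, so $\upsilon\le L$. Take $\lambda=\ell(b)$ and $s=(\upsilon/2L)^{q'}b\le1$. Then $\lambda s=\frac12\upsilon Ds^{1/q}$, while $\Delta(s)\ge\upsilon Ds^{1/q}$. It follows that
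$$R(\ell(b))\ge(\upsilon/2L)^{q+q'}\,b.$$
Substituting into (B.1) proves (i).

For (ii), let $\Upsilon>0$ be the limit. Monotonicity of $\Delta$ gives $\upsilon>0$. By dominated convergence, as $h\downarrow0$,
$$\mathbb E\,\Delta(\min\{1,hE\})\sim\Upsilon h^{1/q}\,\Gamma(1+1/q)=\Upsilon\rho^{1/q}\sim\Delta(\rho).$$
By exactness, the left-hand side equals $Pu-\mathbb Eu(Y)$. ∎

## References

- Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.
- Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. *ICLR*.
- Bartl, D., Drapeau, S., Obłój, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A* 477.
- Blanchet, J. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
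- Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44.
- Cherny, A. S. and Madan, D. B. (2006). Coherent measurement of factor risks. Preprint.
- Correa, J., Dütting, P., Fischer, F. and Schewior, K. (2019). Prophet inequalities for i.i.d. random variables from an unknown distribution. *ACM EC*.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Gadot, U., Wang, K., Kumar, N., Levy, K. Y. and Mannor, S. (2024). Bring your own (non-robust) algorithm to solve robust MDPs by estimating the worst kernel. *ICML*.
- Gao, R. and Kleywegt, A. J. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48.
- Goyal, V. and Sigman, K. (2012). On simulating a class of Bernstein polynomials. *ACM Trans. Model. Comput. Simul.* 22.
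- Hafsi, Y., Mekkaoui, S., Pham, H. and Yan, K. (2026). Policy gradient learning for distributionally robust Markov decision processes under Wasserstein ambiguity. arXiv:2606.27610.
- Huang, K., Kang, L., Shu, H. and Ying, J. (2026). Robust actor-critic learning under transport and divergence uncertainty. arXiv:2611.22759.
- Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Le, T. (2025). Entropic smoothing and gradient approximation for Wasserstein distributionally robust optimization. arXiv:2506.04948.
- Levy, D., Carmon, Y., Duchi, J. C. and Sidford, A. (2020). Large-scale methods for distributionally robust optimization. *NeurIPS*.
- Liu, Z., Bai, Q., Blanchet, J., Dong, P., Xu, W., Zhou, Z. and Zhou, Z. (2022). Distributionally robust Q-learning. *ICML*.
- Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32.
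- Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Comput.* 15.
- Ramsey, F. P. (1930). On a problem of formal logic. *Proc. London Math. Soc.* 30.
- Robbins, H. (1944). On distribution-free tolerance limits in random sampling. *Ann. Math. Statist.* 15.
- Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139.
- Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.* 16.
- Wang, Q., Ho, C. P. and Petrik, M. (2023). Policy gradient in robust MDPs with global convergence guarantee. *ICML*.
- Wang, Y., Velasquez, A., Atia, G., Prater-Bennette, A. and Zou, S. (2023). Model-free robust average-reward reinforcement learning. *ICML*.
- Wang, Y. and Zou, S. (2022). Policy gradient method for robust reinforcement learning. *ICML*.
- Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12.
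- Yan, Q. (2011). Mechanism design via correlation gap. *SODA*.
- Zhou, R., Liu, T., Cheng, M., Kalathil, D., Kumar, P. R. and Tian, C. (2023). Natural actor-critic for robust reinforcement learning with function approximation. *NeurIPS*.
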